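\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\oh}[1]{\overline{\widehat{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Bayesian Nonparametric Inference for M/G/1 and GI/G/1\\ Queueing Systems up to Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

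\begin{document}
\maketitle

\begin{abstract}
The stationary waiting time distribution of a single server queue is inferred from $n$ inter-arrival and service times by means of beta-Stacy priors. Von Rohrscheidt and Wichelhaus gave a Bernstein--von Mises theorem for its Laplace transform in the M/G/1 queue with bounded service times and fixed traffic intensity $\rho$. We prove posterior normality of the distribution function itself, under second moment conditions, for Poisson arrivals and for renewal arrivals with a density. The traffic intensity may tend to one, and normality holds if and only if $\sqrt n(1-\rho)\to\infty$. We also identify the posterior in the remaining regime and obtain credible bands whose coverage is uniform up to critical load. For a fixed M/G/1 queue with service time $S$, normality holds in total variation if and only if $\int_0^\infty\bP(S>t)^{1/2}dt<\infty$, and $\E S^2<\infty$ is necessary even for the Laplace transform.
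\end{abstract}

\section{Introduction}

The input of a queue is usually easier to model than the delays it produces. Bayesian inference for queues therefore places priors on the inter-arrival and service time distributions and carries the posterior over to the waiting time. Early work of this kind is parametric, see e.g.\ \citet{AB94}, and \citet{ANT21} survey the field. A nonparametric large sample theory began with \citet{Conti99}. He proved posterior consistency and normality for the generating function of the waiting time in the discrete-time Geo/G/1 queue.

The work closest to ours is \citet{RW17}, who treat the M/G/1 queue with a Gamma prior on the arrival rate and a beta-Stacy prior on the service time distribution. Their main theorem asserts posterior normality of the Laplace--Stieltjes transform (LST) of the waiting time. It builds on the theorem of \citet{KL04} for compact intervals, and it requires a known upper bound on the service times. The traffic intensity, or load, is fixed.

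On the frequentist side, \citet{GP92} differentiated the map from the input distributions to the GI/G/1 waiting time distribution. \citet{Pitts94} used this functional approach to prove asymptotic normality of the plug-in estimator, at a fixed load and under moments of order greater than two. Recent nonparametric work, such as \citet{JK26}, addresses the inverse problem of recovering the service time distribution from workload observations.

The aim here is to determine how far posterior normality of the waiting time extends. The theorem of \citet{RW17} is improved in four respects.
\begin{itemize}
\item Service times may be unbounded. For beta-Stacy priors with bounded precision and a prior guess with full support and finite mean, $\E S^2<\infty$ suffices. In the M/G/1 model this condition is also necessary.
\item The LST is replaced by the distribution function in the uniform norm. In the M/G/1 model it can be replaced by the distribution in total variation, under a tail condition which is sharp at fixed load.
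\item In the uniform norm, the arrivals may form a renewal process whose inter-arrival distribution has a density and receives a nonparametric prior.
\item The load $\rho_n$ may tend to one. Normality holds, at rate $\sqrt n(1-\rho_n)$, exactly when this quantity diverges. Suitable credible bands remain valid without any restriction on $1-\rho_n$.
\end{itemize}
The main statements are Theorem \ref{main}, Corollary \ref{bands} and Theorem \ref{poisson}. We also prove the matching limit theorem for the estimator. To our knowledge, this is new for the GI/G/1 queue both in its moment condition and in its uniformity in the load.

The proofs use classical tools, namely the Wiener--Hopf method and the Banach algebra approach to renewal measures, for which see \citet{GP92} and \citet{Sgibnev02}. We use them to obtain an exact comparison formula whose kernel stays bounded at critical load. A coupling with the Bayesian bootstrap then controls the posterior on the whole half-line.

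Section 2 describes the queue and derives the comparison formula. Section 3 introduces the priors and estimators and constructs the coupling. Section 4 determines when the posterior is consistent, and Section 5 treats posterior normality.

\section{The Queueing Model}

We consider a single server with unlimited waiting room and FIFO discipline. Let $S$ and $A^0$ be independent positive random variables with the same mean $\mu$ and finite variances, and let $A^0$ have a density. Write $G_0$ for the law of $S$ and put $\sigma^2=\Var S+\Var A^0$. Fix $\rho_*\in(0,1)$. The queue with load $\rho\in[\rho_*,1]$ has i.i.d.\ service times with law $G_0$ and i.i.d.\ inter-arrival times with the law $K_\rho$ of $A^0/\rho$. Every stable GI/G/1 queue with positive service times, finite variances and an inter-arrival density is of this form. An exponential $A^0$ gives the M/G/1 queue.

The following notation is used throughout.
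\begin{itemize}
\item For a finite signed measure $\nu$ on $\R$, $\ol\nu(t)=\nu(t,\infty)$ is its tail, $\check\nu$ its reflection and $\|\nu\|_1$ its total variation norm. Integrable functions are identified with measures, and $\varepsilon_0$ is the unit mass at zero.
\item $\D$ is the space of c\`adl\`ag functions on $\R$ with finite limits at $\pm\infty$, equipped with the sup-norm $\|\cdot\|$. We put $(\nu*x)(t)=\int x(t-y)\nu(dy)$, so that $\|\nu*x\|\le\|\nu\|_1\|x\|$.
\item $1_+$ is the indicator of $[0,\infty)$, $N$ is a standard normal variable, and $C$ is a constant which may change from line to line.
\item For bounded integrable $x$ we put $\|x\|_*=\|x\|+\|x\|_1$ and $Tx(t)=x(t)+\int_t^\infty x(s)ds$. Thus $\|Tx\|\le\|x\|_*$, and $T$ commutes with convolutions.
\end{itemize}

A service law $G$ and an inter-arrival law $K$ with finite means give the step law $F=G*\check K$. We denote its mean by $-\delta$. If $\delta>0$, the queue is stable. Its stationary waiting time law $W$ is then the law of the maximum of the random walk with step law $F$, and it satisfies Lindley's equation $\ol W(t)=(W*\ol F)(t)$ for $t\ge0$. If $\delta\le0$, we place the waiting time at infinity, so that $\ol W\equiv1$. The objects belonging to $(G_0,K_\rho)$ are written $F_\rho$, $\delta_\rho=\mu(1-\rho)/\rho$ and $W_\rho$, and we put $q_\rho=W_\rho(\{0\})$.

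We recall some facts from \citet[Chapter VIII]{Asmussen03}. Let $(R_k)$ be the walk with step law $F_\rho$ and $R_0=0$, and let $\tau=\min\{k\ge1:R_k\le0\}$. Let $J_\rho$ be the law of $-R_\tau$, with mean $m_\rho$ and renewal measure $U_\rho=\sum_{k\ge0}J_\rho^{*k}$. Let $U^+_\rho$ be the renewal measure of the strict ascending ladder heights. Duality gives
\begin{equation}\label{duality}
U_\rho^+=\sum_{k\ge0}\bP(\tau>k,\ R_k\in\cdot),\qquad
U_\rho=\sum_{k\ge0}\bP(R_1,\dots,R_k\le0,\ -R_k\in\cdot).
\end{equation}
For $\rho<1$ one has $W_\rho=q_\rho U^+_\rho$ and $q_\rho=1/\E\tau=\delta_\rho/m_\rho$.

The first lemma is a Stone-type decomposition of $U_\rho$ which is continuous up to $\rho=1$.

\begin{lemma}\label{renewal}
For $\rho\in[\rho_*,1]$ there is a finite signed measure $Q_\rho$ on $[0,\infty)$ of mass $1/m_\rho$ such that, for all bounded integrable $x$,
\begin{equation}\label{UQ}
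\int x(t+u)\,U_\rho(du)=(\check Q_\rho*Tx)(t),\qquad t\in\R .
\end{equation}
The maps $\rho\mapsto m_\rho\in(0,\infty)$ and $\rho\mapsto Q_\rho$ are continuous, the latter in $\|\cdot\|_1$. In particular, $\|Q_\rho\|_1\le C$ and $C^{-1}(1-\rho)\le q_\rho\le C(1-\rho)$.
\end{lemma}

\begin{proof}
Since $A^0$ has a density, so do $F_\rho$ and $J_\rho$, and $\rho\mapsto F_\rho$ is continuous in total variation. Hence each term of $J_\rho=\sum_k\bP(\tau=k,-R_k\in\cdot)$ is continuous. The terms are nonnegative and their masses sum to one for every $\rho\le1$. Therefore $\rho\mapsto J_\rho$ is continuous in total variation.

Choose an integer $l$ with $\eta=\bP(S-A^0\le-1/l)>0$. For every $\rho\le1$, the walk passes from any point of $[0,1]$ to $(-\infty,0]$ within $l$ steps with probability at least $\eta^l$. By \eqref{duality} and subadditivity of renewal measures, $U_\rho^+[j,j+1]\le U^+_\rho[0,1]\le l\eta^{-l}$. Thus, for $y\ge0$,
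\[
\ol J_\rho(y)=\int F_\rho(-\infty,-s-y)\,U^+_\rho(ds)\le l\eta^{-l}\sum_{j\ge0}\bP\big(A^0>\rho_*(y+j)\big).
\]
The bound is integrable because $A^0$ has finite variance. By dominated convergence, $\rho\mapsto1_+\ol J_\rho$ is continuous in $L^1$, and hence $m_\rho$ is continuous.

Consider $v_\rho=\varepsilon_0-J_\rho+1_+\ol J_\rho$ in the convolution algebra $\mathbb C\varepsilon_0\oplus L^1[0,\infty)$. By the Paley--Wiener theorem \citep[Chapter 2, Theorem 4.1]{GLS90}, an element $\varepsilon_0+g$ with $g\in L^1[0,\infty)$ is invertible if its Laplace transform has no zero in $\operatorname{Re}z\ge0$. If $j_\rho$ denotes the transform of $J_\rho$, then that of $v_\rho$ equals $(1-j_\rho(z))(1+1/z)$ for $z\ne0$ and $m_\rho$ for $z=0$. It has no zero, since the density of $J_\rho$ forces $|j_\rho(z)|<1$ for $z\neq0$.

Let $Q_\rho$ be the inverse of $v_\rho$. It has mass $1/m_\rho$, and it is continuous in $\rho$ because inversion is continuous in a Banach algebra. Comparing transforms gives $U_\rho=Q_\rho+Q_\rho*\mathrm{Leb}_{[0,\infty)}$. This yields \eqref{UQ}, with absolute convergence.
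\end{proof}

The next formula takes over the role of the Pollaczek--Khinchine formula. It requires no regularity of $F$, which matters because posterior draws may be discrete.

\begin{proposition}\label{identity}
Let $\rho\in[\rho_*,1)$. If $F$ is any step law with finite negative mean and waiting time law $W$, then
\begin{equation}\label{key}
q_\rho(\ol W-\ol W_\rho)=W_\rho*\Big[1_+\cdot\big(W*\check Q_\rho*T(\ol F-\ol F_\rho)\big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
Put $\Delta=\ol W-\ol W_\rho$ and $g=W*(\ol F-\ol F_\rho)$. The function $g$ is bounded and integrable. Subtracting the two Lindley equations gives $\Delta=1_+\cdot(g+F_\rho*\Delta)$. With $M_k=\max_{j\le k}R_j$, iteration yields
\[
\Delta(t)=\sum_{k=0}^{l-1}\E\big[g(t-R_k);M_k\le t\big]+\E\big[\Delta(t-R_l);M_{l-1}\le t\big].
\]
The last term tends to zero as $l\to\infty$, since $R_l\to-\infty$ and $\Delta(\infty)=0$. Split the path up to time $k$ at the first time it attains $M_k$. By \eqref{duality},
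\[
\sum_{k\ge0}\bP(M_k\in ds,\ M_k-R_k\in du)=U^+_\rho(ds)U_\rho(du).
\]
Hence $\Delta(t)=\int_{[0,t]}\int g(t-s+u)U_\rho(du)U^+_\rho(ds)$, where absolute convergence follows from \eqref{UQ} applied to $|g|$. Now use \eqref{UQ} for $g$ together with $W_\rho=q_\rho U_\rho^+$.
\end{proof}

The following lemma will allow us to replace the factor $W$ in \eqref{key} by $W_\rho$.

\begin{lemma}\label{conv}
Let $\nu_n$ be random signed measures with $\|\nu_n\|_1\le C$ and $\|\ol\nu_n\|\to0$ in probability. If $x_n$ is asymptotically tight in $\D$, then $\|\nu_n*x_n\|\to0$ in probability. No independence is required.
\end{lemma}

\begin{proof}
If $x=1$ or $x=1_{(-\infty,s)}$, then $\|\nu_n*x\|\le\|\ol\nu_n\|$. So the claim holds for every fixed step function, and step functions are dense in $\D$. Given $\epsilon>0$, tightness provides finitely many step functions such that, for large $n$, $x_n$ is within $\epsilon$ of one of them with probability at least $1-\epsilon$. Replacing $x_n$ by this function changes $\nu_n*x_n$ by at most $C\epsilon$.
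\end{proof}

Finally, we recall Kingman's heavy traffic theorem \citep[Theorem X.7.1]{Asmussen03}. Suppose that a sequence of step laws with $\delta>0$ converges to $F_1$ weakly and together with the second moments. Then, along this sequence,
\begin{equation}\label{kingman}
\sup_{t\ge0}\big|\ol W(t)-\exp(-2\delta t/\sigma^2)\big|\longrightarrow0 .
\end{equation}

\section{Prior Assignments and Estimators}

Let $(S_i,A_i^0)_{i\ge1}$ be i.i.d.\ copies of $(S,A^0)$. At stage $n$ we observe $S_i$ and $A_i=A_i^0/\rho_n$ for $i\le n$, where
\[
\rho_n\in[\rho_*,1),\qquad \rho_n\to\rho\in[\rho_*,1].
\]
The load is unknown to the statistician. The true objects are abbreviated to $F_n,\delta_n,W_n,q_n$ and $Q_n$. From now on, $G,K,F,\delta$ and $W$ without an index refer to a draw from the posterior $\Pi_n$.

Weak convergence is understood as in \citet{VW96}, and $d_{BL}$ is the bounded Lipschitz distance. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the draw. By Markov's inequality, adding an $o_P(1)$ term changes a posterior law by a $d_{BL}$-distance which tends to zero in probability.

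\subsection{Service Time Distribution}

The service law receives a beta-Stacy prior $BS(c,H)$. The prior guess $H$ is a continuous distribution function on $(0,\infty)$, and the precision $c$ is positive and continuous on $\{H<1\}$. On this set define
\[
\beta(t)=c(t)\ol H(t),\qquad a(t)=1+\int_0^tc\,dH,\qquad \kappa(t)=c(t)\int_t^\infty\ol H(s)ds .
\]
Consider observations $x_1,\dots,x_n>0$ in $\{H<1\}$ with maximum $x_{\max}$. Let $y_1<y_2<\dots$ be their distinct values, with multiplicities $d_j$. Put $Y(t)=\#\{i:x_i\ge t\}$ and $Y_j=Y(y_j)$. By \citet[Theorem 4]{WM97}, see also \citet{Hjort90}, the posterior is the law of
\begin{equation}\label{post}
\ol G(t)=V(t)P(t),\qquad P(t)=\prod_{y_j\le t}P_j,\qquad P_j\sim\mathrm{Beta}\big(\beta(y_j)+Y_j-d_j,\ d_j\big).
\end{equation}
Here $V$ and the $P_j$ are independent, and $-\log V$ is an increasing additive process with L\'evy measure $(1-e^{-z})^{-1}e^{-z(\beta(t)+Y(t))}dz\,da(t)$. Writing $\E_n$ for expectation given the data, we have
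\begin{equation}\label{EV}
\E_nV(t)=\exp\Big(-\int_0^t\frac{da}{\beta+Y}\Big).
\end{equation}

\begin{definition}
The prior $BS(c,H)$ is \emph{adapted} to a positive random variable $S$ if $b:=\sup\beta<\infty$, $\kappa(t)\le C(1+t)$, $H(S)<1$ almost surely, and $\E[(1+S)^2a(S)]<\infty$.
\end{definition}

If $c$ is bounded and $H$ has full support and finite mean, this says only that $\E S^2<\infty$. Constant $c$ gives the Dirichlet process. If $H$ has bounded support and $\beta$ is bounded, as in \citet{RW17}, then $\E\log(1/\ol H(S))<\infty$ suffices. Remark \ref{pareto} shows that the factor $a(S)$ cannot be dropped in general.

Let $G^e$ be the empirical law. The Bayesian bootstrap of \citet{Rubin81} is the random law $G^*$ with weight $E_i/\sum_kE_k$ at $x_i$, where the $E_i$ are i.i.d.\ standard exponential.

\begin{lemma}\label{coupling}
Let the prior be adapted to $S$, and suppose that $0<x_i\le S_i$, where the $x_i$ may depend on $n$. Then $G$ and $G^*$ can be coupled so that, almost surely,
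\[
\|\oh G-\ol G{}^e\|_*\le\E_n\|\ol G-\ol G{}^*\|_*=o(n^{-1/2}),\qquad\text{where }\wh G=\E_nG .
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. We can write $\ol G{}^*(t)=\prod_{y_j\le t}P_j^*$ with independent $P^*_j\sim\mathrm{Beta}(Y_j-d_j,d_j)$, the last factor being zero. Couple $P_j$ and $P_j^*$ by their quantiles, independently over $j$. Then $P_j\ge P_j^*$, so both $\ol G$ and $\ol G{}^*$ lie in $[0,P]$. Telescoping gives
\begin{gather}
\E_nP(t)\le\prod_{y_j\le t}\frac{b+Y_j-d_j}{b+Y_j}\le\ol G{}^e(t)+\frac bn,\label{EP}\\
\E_n\sup_t\big(P-\ol G{}^*\big)(t)\le\sum_j\E_n\ol G{}^*(y_j-)\,\E_n(P_j-P_j^*)\le\frac bn\sum_j\frac{d_j}{Y_j}\le\frac{b(1+\log n)}n.\notag
\end{gather}
Fix $r\le x_{\max}$, so that $Y\ge1$ on $[0,r]$. Since $P$ decreases, \eqref{EV} and \eqref{EP} give
\[
\E_n\sup_{t\le r}P(t)(1-V(t))\le\E_n\int_0^rP\,d(1-V)\le\int_0^r\frac{b+Y}{n}\,\frac{da}{Y}\le\frac{(1+b)a(r)}n .
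\]
So far only $b<\infty$ has been used, and we have shown
\begin{equation}\label{local}
\E_n\sup_{t\le r}|\ol G-\ol G{}^*|\le\frac{C(\log n+a(r))}{n},\qquad
\E_n\int_0^r|\ol G-\ol G{}^*|\le\frac{Cra(r)}n .
\end{equation}

On $[r,\infty)$ the difference is at most $P(r)$, whose mean is bounded in \eqref{EP}. On $[r,x_{\max})$ its mean is at most $(1+b)\ol G{}^e(t)$. For $t\ge x_{\max}$ we have $\ol G{}^*(t)=0$ and $\E_nV(t)\le\ol H(t)/\ol H(x_{\max})$. If $x_{\max}$ has multiplicity $d$, then $\E_nP(x_{\max})\le\frac{b+d}{n}\cdot\frac{\beta(x_{\max})}{d}$. Therefore
\begin{equation}\label{tail}
\E_n\int_{x_{\max}}^\infty\ol G\le(1+b)\kappa(x_{\max})/n .
\end{equation}

Put $u(t)=(1+t)a(t)$. For $v\ge1$, let $r$ be the largest observation with $u(r)\le v$, or zero if there is none. Collecting the bounds yields
\[
\E_n\|\ol G-\ol G{}^*\|_*\le\frac Cn\Big[\log n+v+x_{\max}+\sum_{i=1}^n(1+x_i)1\{u(x_i)>v\}\Big].
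\]
The right side increases in each $x_i$, so we may replace $x_i$ by $S_i$. Take $v=\epsilon\sqrt n$. The sum is at most $v^{-1}\sum_i(1+S_i)^2a(S_i)1\{u(S_i)>v\}$, which is almost surely $o(\sqrt n)$ by the strong law. Also $\max_{i\le n}S_i=o(\sqrt n)$ almost surely. Letting $\epsilon\downarrow0$ finishes the proof.
\end{proof}

\subsection{Inter-arrival Time Distribution}

We assume from now on that the service time prior is adapted to $S$. The arrivals receive an independent prior of one of two kinds.
\begin{itemize}
\item[(M)] $A^0$ is exponential, and $K$ is exponential with a rate $\lambda$ having a $\Gamma(a_0,b_0)$ prior. The posterior of $\lambda$ is $\Gamma(a_0+n,b_0+\sum_iA_i)$. We let $\wh K$ be exponential with rate $\wh\lambda=\E_n\lambda$.
\item[(GI)] $K$ has a beta-Stacy prior adapted to $A^0/\rho_*$, and $\wh K=\E_nK$.
\end{itemize}
Model (M) is that of \citet{RW17}. In model (GI), Lemma \ref{coupling} applies to $K$ because $A_i\le A_i^0/\rho_*$. All results hold in both models unless one is specified.

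\subsection{Estimators for Queueing Characteristics}

Following \citet{RW17}, we plug in the Bayes estimators. Thus $\wh F,\wh\delta$ and $\wh W$ belong to the pair $(\wh G,\wh K)$. In view of \eqref{key}, the relevant input processes are
\[
X_n=\sqrt n\,T(\ol F-\oh F),\qquad \wh X_n=\sqrt n\,T(\oh F-\ol F_n).
\]
Note that $X_n(-\infty)=\sqrt n(\wh\delta-\delta)$ and $\wh X_n(-\infty)=\sqrt n(\delta_n-\wh\delta)$.

To describe their limit, let $A=A^0/\rho$. Let $\B_S$ and $\B_A$ be independent centered Gaussian processes indexed by functions. The covariance of $\B_S$ is $\Cov(f(S),g(S))$. That of $\B_A$ is $\Cov(f(A),g(A))$ in model (GI), and $\Cov(f(A),A)\Cov(g(A),A)/\Var A$ in model (M). With $\varphi_t(s)=1\{s>t\}+(s-t)^+$, set
\[
\xi(t)=\B_S(\varphi_t),\qquad\eta(t)=\B_A(\varphi_t(-\,\cdot)),\qquad \X=\check K_\rho*\xi+G_0*\eta .
\]
In both models, $\X(\infty)=0$ and $\X(-\infty)$ has variance $\Var S+\Var A$.

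\begin{proposition}\label{input}
The process $\X$ is a tight Gaussian element of $\D$, and $\wh X_n$ converges weakly to $\X$. For almost all data sequences, the posterior law of $X_n$ converges weakly to the law of $\X$.
\end{proposition}

\begin{proof}
We have $X_n=\check K*\xi_n+\wh G*\eta_n$, where
\[
\xi_n(t)=\sqrt n\int\varphi_t\,d(G-\wh G),\qquad\eta_n(t)=\sqrt n\int\varphi_t(-s)\,(K-\wh K)(ds).
\]
Consider the indicators of half-lines and the functions $s\mapsto s\wedge r$, $0\le r\le\infty$. They form finitely many totally ordered families, hence VC-subgraph classes, with the square integrable envelope $1+s$. So they form a Donsker class. For a Donsker class with square integrable envelope, the Bayesian bootstrap process converges, given almost every data sequence, to the same Brownian bridge as the empirical process \citep{PW93}.

Up to additive constants, $\varphi_t(s)$ equals $1\{s>t\}+s-s\wedge t$ for $t\ge0$ and $s$ for $t<0$. Lemma \ref{coupling} therefore gives $\xi_n\Rightarrow\xi$ in $\D$, almost surely. Similarly, $\varphi_t(-s)$ vanishes for $t\ge0$, and up to a constant it equals $1\{s<r\}-s\wedge r$ for $t=-r<0$.

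In model (GI), let $\nu_n$ be the Bayesian bootstrap process of $A_1^0,\dots,A_n^0$. By Lemma \ref{coupling}, up to a uniformly negligible term,
\[
\eta_n(-r)=\nu_n(1\{\cdot<\rho_nr\})-\rho_n^{-1}\nu_n(\cdot\wedge\rho_nr).
\]
Since $A^0$ has no atoms, the limits of $\nu_n(1\{\cdot<r\})$ and $\nu_n(\cdot\wedge r)$ have continuous paths in $r\in[0,\infty]$. We may therefore replace $\rho_n$ by $\rho$, and $\eta_n\Rightarrow\eta$ follows.

In model (M), the integral of $1\{s<r\}-s\wedge r$ under $K$ is $(1-e^{-\lambda r})(1-1/\lambda)$. This is continuously differentiable in $\lambda$ with respect to the sup-norm in $r$. Moreover, $\lambda/\wh\lambda\sim\Gamma(a_0+n,a_0+n)$, so $\sqrt n(\lambda/\wh\lambda-1)\Rightarrow N$, and $\wh\lambda\to\rho/\mu$ almost surely. For exponential $A$ with rate $\lambda$ one has $\partial_\lambda\E f(A)=-\Cov(f(A),A)$ and $\Var A=\lambda^{-2}$. The delta method gives $\eta_n\Rightarrow\eta$.

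The processes $\xi_n$ and $\eta_n$ are conditionally independent. The arguments above also show that $\|\ol K-\ol K_\rho\|$ and $\|\oh G-\ol G_0\|$ tend to zero in posterior probability, almost surely. By Lemma \ref{conv} we may replace $K$ and $\wh G$ by $K_\rho$ and $G_0$. This proves the claim for $X_n$. The proof for $\wh X_n$ is the same, with the empirical process in place of the bootstrap process and with $\sqrt n(\wh\lambda\mu/\rho_n-1)\Rightarrow N$ in model (M).
\end{proof}

\section{Consistency Results}

Since the true waiting time law may change with $n$, we call the posterior \emph{consistent} if $\|\ol W-\ol W_n\|=o_P(1)$. We begin with loads which the data can distinguish from one.

\begin{proposition}\label{rate}
If $\sqrt n(1-\rho_n)\to\infty$, then $\delta>0$ and $\wh\delta>0$ with probability tending to one, and
\[
\|\ol W-\ol W_n\|+\|\oh W-\ol W_n\|=O_P\Big(\frac1{\sqrt n(1-\rho_n)}\Big).
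\]
\end{proposition}

\begin{proof}
By Proposition \ref{input}, $\delta-\delta_n$ and $\wh\delta-\delta_n$ are $O_P(n^{-1/2})$, while $\sqrt n\delta_n\to\infty$. This proves the first claim. When both queues are stable, \eqref{key} and Lemma \ref{renewal} give $q_n\sqrt n\|\ol W-\ol W_n\|\le C\|X_n+\wh X_n\|$ and $q_n\sqrt n\|\oh W-\ol W_n\|\le C\|\wh X_n\|$.
\end{proof}

In the complementary regime, the posterior is asymptotically carried by exponential laws with a random rate and by unstable queues.

\begin{proposition}\label{window}
Suppose that $\sqrt n\delta_n\to\gamma\in[0,\infty)$, and put $\Gamma_n=\sqrt n\,\wh\delta$. Then $\Gamma_n\Rightarrow\gamma+\sigma N$, the posterior law of $\sqrt n\delta-\Gamma_n$ converges almost surely to that of $\sigma N$, and
\begin{equation}\label{exp}
\sup_{t\ge0}\big|\ol W(t)-e^{-2\delta^+t/\sigma^2}\big|+\sup_{t\ge0}\big|\oh W(t)-e^{-2\wh\delta^+t/\sigma^2}\big|=o_P(1).
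\end{equation}
\end{proposition}

\begin{proof}
The first two claims are Proposition \ref{input} at $t=-\infty$. For \eqref{exp} we first extend \eqref{kingman}, because posterior draws need not have second moments.

Let $F_n'$ and $F_n^*$ be deterministic step laws. Suppose that $F_n^*\to F_1$ weakly and together with the second moments, that $\|\ol F{}'_n-\ol F{}^*_n\|_1=o(n^{-1/2})$, and that $F_n'$ has mean $-(u+o(1))/\sqrt n$ with $u>0$. The quantile coupling gives i.i.d.\ pairs of steps $(Z_i',Z_i^*)$ with $\E|Z_i'-Z_i^*|=o(n^{-1/2})$. The maximal inequality for reverse martingales shows that
\[
\bP\Big(\sup_{k\ge1}\frac1k\sum_{i\le k}|Z_i'-Z_i^*|>\frac\epsilon{\sqrt n}\Big)\le\frac{\sqrt n}{\epsilon}\,\E|Z_1'-Z_1^*|\to0 .
\]
Outside this event, the maximum of the $F_n'$-walk lies between the maxima of the walks with steps $Z_i^*\pm\epsilon/\sqrt n$. For $\epsilon<u$, \eqref{kingman} applies to these two walks. Letting $\epsilon\downarrow0$ shows that \eqref{kingman} holds along $F_n'$.

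Now take $F_n'=F$ and $F_n^*=G^*\!*\check K^*$. Here $K^*$ is the coupled Bayesian bootstrap in model (GI), and $K^*=K$ in model (M). By the law of large numbers, $F_n^*$ converges in probability to $F_1$, weakly and together with the second moments. By Lemma \ref{coupling}, $\|\ol F-\ol F{}_n^*\|_1=o_P(n^{-1/2})$. Finally, $\sqrt n\delta$ has a nondegenerate normal limit under the joint law. So for small $\epsilon$ it lies in $(-\infty,0]\cup[\epsilon,1/\epsilon]$ with probability close to one. On the first set the first term of \eqref{exp} vanishes by convention. On the second set it is $o_P(1)$, since the preceding paragraph applies along every subsequence. For $\wh W$, use the empirical laws in place of the bootstrap laws, and $\wh K$ in place of $K$ in model (M).
\end{proof}

Together, the two propositions settle the question of consistency.

\begin{theorem}
The posterior of the waiting time distribution is consistent if and only if $\sqrt n(1-\rho_n)\to\infty$.
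\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{rate}. If the condition fails, Proposition \ref{window} applies along a subsequence. There the event $\delta\le0$ has a positive limiting probability, and on it $\|\ol W-\ol W_n\|=1$.
\end{proof}

\begin{remark}
No other procedure is consistent throughout the critical regime. In model (M), the loads $1-n^{-1/2}$ and $1-2n^{-1/2}$ give mutually contiguous data. By \eqref{kingman}, the uniform distance between their waiting time distributions tends to $1/4$.
\end{remark}

\section{Posterior Normality}

Replacing $W$ by $W_\rho$ on the right side of \eqref{key} leads to the linear operators
\[
L_\rho x=W_\rho*\big[1_+\cdot(W_\rho*\check Q_\rho*x)\big],\qquad L_n=L_{\rho_n},
\]
on $\D$. By Lemma \ref{renewal}, their norms are bounded uniformly in the load. We first determine their limits.

\begin{lemma}\label{operators}
Let $x\in\D$ with $x(\infty)=0$.
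\begin{enumerate}[(i)]
\item If $\rho<1$, then $\|L_nx-L_\rho x\|\to0$. If moreover $\bP(S>A^0/\rho)>0$, then some coordinate of $L_\rho\X$ has positive variance.
\item If $\rho=1$, then $L_nx(\sigma^2y/(2\delta_n))\to m_1^{-1}x(-\infty)\,ye^{-y}$ uniformly in $y\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|\ol F_n-\ol F_\rho\|_*\to0$, formula \eqref{key} gives $\|\ol W_n-\ol W_\rho\|\to0$. Convergence of $L_nx$ follows from Lemmas \ref{renewal} and \ref{conv}.

For the second claim, put $g(t)=\Cov(1\{S-A>t\},-A)$. This function is continuous and nonnegative, with integral $\Var A>0$. In both models the covariance of $\X(t)$ with $-\B_A(\mathrm{id})$ is $Tg(t)$. So the covariance of $L_\rho\X(t)$ with $-\B_A(\mathrm{id})$ is $L_\rho Tg(t)$. By \eqref{UQ} and $U_\rho\ge\varepsilon_0$, this is at least $q_\rho(W_\rho*g)(t)$ for $t\ge0$. The assumption makes the support of $W_\rho$ unbounded, so the last expression is positive for some $t\ge0$.

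(ii) By Lemma \ref{renewal}, $\check Q_n*x$ converges uniformly to a function $z\in\D$ with $z(-\infty)=x(-\infty)/m_1$ and $z(\infty)=0$. By \eqref{kingman}, $\sup_tW_n[t,t+r]\to0$ for every $r$. Since $z-z(-\infty)1_{(-\infty,0)}$ vanishes at $\pm\infty$, it follows that $\|W_n*z-z(-\infty)\ol W_n\|\to0$. Finally, $W_n*(1_+\ol W_n)=\ol{W_n*W_n}-\ol W_n$. After the change of time scale, \eqref{kingman} shows that this converges uniformly to $(1+y)e^{-y}-e^{-y}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Consider model (M) or (GI), with adapted priors. If $\sqrt n(1-\rho_n)\to\infty$, then in $(\D,\|\cdot\|)$
\begin{align}
d_{BL}\Big(\cL\big[q_n\sqrt n(\ol W-\oh W)\,\big|\,\mathrm{data}\big],\ \cL[L_n\X]\Big)&\longrightarrow0\quad\text{in probability},\label{bvm}\\
d_{BL}\Big(\cL\big[q_n\sqrt n(\oh W-\ol W_n)\big],\ \cL[L_n\X]\Big)&\longrightarrow0.\label{clt}
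\end{align}
If $\rho<1$, the common limit is the centered Gaussian process $L_\rho\X$. If $\rho=1$, the posterior law of
\[
y\longmapsto\delta_n\sqrt n\,(\ol W-\oh W)\big(\sigma^2y/(2\delta_n)\big),\qquad y\ge0,
\]
converges in probability to the law of $y\mapsto\sigma Nye^{-y}$. Conversely, \eqref{bvm} fails unless $\sqrt n(1-\rho_n)\to\infty$.
\end{theorem}

\begin{proof}
By Proposition \ref{rate} we may assume that $\delta,\wh\delta>0$. Then \eqref{key} gives
\[
\big\|q_n\sqrt n(\ol W-\ol W_n)-L_n(X_n+\wh X_n)\big\|\le\|Q_n\|_1\,\big\|(W-W_n)*(X_n+\wh X_n)\big\| .
\]
Here $\|Q_n\|_1\le C$ by Lemma \ref{renewal}, the sum $X_n+\wh X_n$ is asymptotically tight by Proposition \ref{input}, and $\|\ol W-\ol W_n\|=o_P(1)$ by Proposition \ref{rate}. By Lemma \ref{conv}, the right side is $o_P(1)$. The same argument applies to $\wh W$ and $\wh X_n$. Subtracting the two expansions, we obtain
\[
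q_n\sqrt n(\oh W-\ol W_n)=L_n\wh X_n+o_P(1),\qquad q_n\sqrt n(\ol W-\oh W)=L_nX_n+o_P(1).
\]
As the $L_n$ are uniformly Lipschitz, Proposition \ref{input} gives \eqref{bvm} and \eqref{clt}. The two limits follow from Lemma \ref{operators} and $\delta_n=m_{\rho_n}q_n$.

If $\sqrt n(1-\rho_n)\not\to\infty$, then $\rho=1$ and $q_n\sqrt n$ is bounded along a subsequence. Along it, the posterior process in \eqref{bvm} is bounded by a constant. But $\|L_n\X\|$ converges in law to the unbounded variable $\sigma|N|/(em_1)$, so \eqref{bvm} fails.
\end{proof}

Although normality breaks down near critical load, credible bands can remain valid there. Fix $\alpha\in(0,1)$ and put $D^\pm(W)=\sup_{t\in\R}\pm(\ol W-\oh W)(t)$. Let $r_n^\pm$ be the smallest posterior $(1-\alpha/2)$-quantile of $D^\pm(W)$. The band
\[
\mathcal C_n=\big\{W':\ \oh W-r_n^-\le\ol W{}'\le\oh W+r_n^+\big\}
\]
has posterior probability at least $1-\alpha$ and does not use the unknown load.

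\begin{corollary}\label{bands}
Suppose that $\bP(S>A^0/\rho_*)>0$, which is automatic in model (M). With $\bP_\rho$ denoting the law of the data at load $\rho$,
\[
\liminf_{n\to\infty}\ \inf_{\rho_*\le\rho<1}\bP_\rho(W_\rho\in\mathcal C_n)\ge1-\alpha .
\]
Moreover, if $\sqrt n(1-\rho_n)\to\infty$, then the sup-norm credible ball around $\oh W$ of level $1-\alpha$ has coverage tending to $1-\alpha$.
\end{corollary}

\begin{proof}
Passing to subsequences, it suffices to treat loads with $\rho_n\to\rho$ and $\sqrt n\delta_n\to\gamma\in[0,\infty]$. We show that each of the events $D^\pm(W_n)>r_n^\pm$ has asymptotic probability at most $\alpha/2$.

Let $\gamma=\infty$. By Theorem \ref{main} and Lemma \ref{operators}, the posterior law of $q_n\sqrt nD^\pm(W)$ and the sampling law of $q_n\sqrt nD^\pm(W_n)$ have the same limit. It is the law of the supremum of a tight centered Gaussian process with a nondegenerate coordinate. Its distribution function is at most $1/2$ at zero. On $(0,\infty)$ it takes values in $(0,1)$ and is log-concave, by the log-concavity of Gaussian measures \citep{Borell74}. Hence it is continuous and strictly increasing there. So $q_n\sqrt n\,r_n^\pm$ converges in probability to the corresponding quantile, and both probabilities tend to $\alpha/2$. The same argument for the norm proves the statement on credible balls.

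Let $\gamma<\infty$. Choose $s>0$ with $\bP(\sigma N>s)=\alpha/2$, and put $\psi(u,v)=\sup_{y\ge0}(e^{-u^+y}-e^{-v^+y})$. This function is continuous where $\max(u,v)>0$, and it vanishes for $u\ge v$. On $\{0<u\le v\}$ it decreases strictly in $u$ and increases strictly in $v$. By \eqref{exp},
\[
D^+(W)=\psi(\sqrt n\delta,\Gamma_n)+o_P(1),\qquad D^-(W)=\psi(\Gamma_n,\sqrt n\delta)+o_P(1).
\]
By \eqref{kingman}, the same holds for $W_n$ with $\delta_n$ in place of $\delta$. Since $\Gamma_n$ has a continuous limit law, we may restrict it to a compact set avoiding $0$, $\pm s$ and $\gamma\pm s$. The following statements then hold outside events of vanishing probability.
\begin{itemize}
\item If $\Gamma_n<s$, unstable queues have posterior mass above $\alpha/2$. They maximize $D^+$, so $r_n^+\ge D^+(W_n)$.
\item If $s<\Gamma_n<\gamma+s$, then $r_n^+=\psi(\Gamma_n-s,\Gamma_n)+o_P(1)$. This exceeds $D^+(W_n)=\psi(\gamma,\Gamma_n)+o_P(1)$.
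\item If $\gamma-s<\Gamma_n<0$, then $\oh W\equiv1$, and stable queues have posterior mass above $\alpha/2$. So $r_n^-=1\ge D^-(W_n)$.
\item If $\Gamma_n>\max(0,\gamma-s)$, then $r_n^-=\psi(\Gamma_n,\Gamma_n+s)+o_P(1)$. This exceeds $D^-(W_n)=\psi(\Gamma_n,\gamma)+o_P(1)$.
\end{itemize}
Thus the upper bound can fail only if $\Gamma_n>\gamma+s$, and the lower bound only if $\Gamma_n<\gamma-s$. Each of these events has limiting probability $\alpha/2$.
\end{proof}

For Poisson arrivals the conclusion can be strengthened. In model (M), put $f=\lambda1_+\ol G$, and let $p=\int f$ be the load of the draw. For $p<1$, the Pollaczek--Khinchine formula reads $W=(1-p)\sum_{k\ge0}f^{*k}$. In particular $q_\rho=1-\rho$. Since the series is the convolution inverse of $\varepsilon_0-f$, any two stable M/G/1 queues satisfy
\begin{equation}\label{resolvent}
(1-p')(W-W')=W*W'*(f-f')-(p-p')W' .
\end{equation}
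Let $w$, $\wh w$ and $w_0$ be the LSTs of $W$, $\wh W$ and $W_\rho$. Put $\lambda_0=\rho/\mu$ and $e_z(s)=\int_0^se^{-zt}dt$. For a standard Brownian motion $B$, let $h(t)=\lambda_01_+(t)B(\ol G_0(t))$.

\begin{theorem}\label{poisson}
Consider model (M), with an adapted prior.
\begin{enumerate}[(i)]
\item If $\rho_n\equiv\rho<1$, then \eqref{bvm} holds almost surely. In particular, the posterior law of $\sqrt n(w-\wh w)$ converges almost surely, in the sup-norm on $[0,\infty)$, to that of a centered Gaussian process with covariance
\[
\zeta(u,v)=\frac{\lambda_0^2\,w_0(u)w_0(v)}{(1-\rho)^2}\,\E\Big[\big(w_0(u)e_u(S)-S\big)\big(w_0(v)e_v(S)-S\big)\Big].
\]
\item Suppose that $\int_0^\infty\ol G_0(t)^{1/2}dt<\infty$ and $\sqrt n(1-\rho_n)\to\infty$. Equip the finite signed measures with $\|\cdot\|_1$. Then the posterior law of $(1-\rho_n)\sqrt n(W-\wh W)$ and the sampling law of $(1-\rho_n)\sqrt n(\wh W-W_n)$ are both within $d_{BL}$-distance $o_P(1)$ of the law of
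\[
W_n*W_n*h-\Big(\int h\Big)W_n .
\]
At a fixed load, the posterior convergence is almost sure.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\wh f$ and $\wh p$ belong to the estimator and $f_n$ to the true queue. On $[0,\infty)$ we have
\[
h_n:=\sqrt n(f-\wh f)=\sqrt n(\lambda-\wh\lambda)\ol G+\wh\lambda\sqrt n(\ol G-\oh G).
\]
The proof of Proposition \ref{input} shows that, for almost all data, both $h_n$ and $\ol h_n(t)=\int_t^\infty h_n$ converge in posterior law in the sup-norm. The limit of $h_n$ is $\lambda_0\big(N\ol G_0(t)+\B_S(1_{(t,\infty)})\big)$ with independent summands. Its covariance is $\lambda_0^2\ol G_0(s\vee t)$, so it has the law of $h$. For stable queues, \eqref{resolvent} gives
\begin{gather}
(1-\wh p)\sqrt n(W-\wh W)=W*\wh W*h_n-\Big(\int h_n\Big)\wh W,\label{lin}\\
\|W-W_n\|_1+\|\wh W-W_n\|_1\le2\big(\|f-f_n\|_1+\|\wh f-f_n\|_1\big)/(1-\rho_n).\label{tv}
\end{gather}

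(i) For almost all data, $f$ and $\wh f$ converge to $\lambda_01_+\ol G_0$ in posterior probability, uniformly and together with their integrals. By Scheff\'e's lemma they converge in $L^1$. So the posterior probability of stability tends to one, and \eqref{tv} tends to zero. Take tails in \eqref{lin}. Since $\|\nu*\ol h_n\|\le\|\nu\|_1\|\ol h_n\|$, we may replace $W$ and $\wh W$ on the right by $W_\rho$. Hence the posterior law converges almost surely to a fixed limit, which Theorem \ref{main} identifies.

For the LST, note that $w(z)-\wh w(z)=-\int_0^\infty ze^{-zt}(\ol W-\oh W)(t)dt$, and that this linear map is a contraction in the sup-norm. To find the covariance, write
\[
w(z)=\frac{1-\lambda\int e_0\,dG}{1-\lambda\int e_z\,dG}.
\]
By the delta method, $\sqrt n(w-\wh w)(z)$ is asymptotically equivalent to $w_0(z)/(1-\rho)$ times $\sqrt n\int(w_0(z)e_z-e_0)\,d(\lambda G-\wh\lambda\wh G)$. The integrals of two such functions $g_1,g_2$ against $\sqrt n(\lambda G-\wh\lambda\wh G)$ have limiting covariance $\lambda_0^2\E[g_1(S)g_2(S)]$. This gives $\zeta$.

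(ii) Regard $Z_i=1\{S_i>\cdot\}-\ol G_0$ as elements of $L^1[0,\infty)$. They satisfy the central limit theorem if and only if $\int_0^\infty\ol G_0^{1/2}<\infty$ \citep[Theorem 2.1]{BGM99}. We also use \citet[Theorem 10.14]{LT91}: if centered i.i.d.\ elements $Z_i$ of a separable Banach space satisfy the central limit theorem and have square integrable norm, then $n^{-1/2}\sum_i(E_i-1)Z_i$ has the same Gaussian limit given almost every sequence $(Z_i)$. With $\tilde E=n^{-1}\sum_iE_i$,
\[
\tilde E\sqrt n(\ol G{}^*-\ol G{}^e)=\frac1{\sqrt n}\sum_i(E_i-1)Z_i-\sqrt n(\tilde E-1)\cdot\frac1n\sum_iZ_i .
\]
The last term is negligible by the strong law. By Lemma \ref{coupling}, $h_n\Rightarrow h$ in $L^1$ for almost all data. Likewise, $\sqrt n(\wh f-f_n)\Rightarrow h$ in $L^1$ under the sampling law.

It follows that \eqref{tv} is $o_P(1)$ and that $(1-\wh p)/(1-\rho_n)\to1$ in probability. We may thus replace $W$ and $\wh W$ on the right of \eqref{lin} by $W_n$, and $\wh p$ on the left by $\rho_n$, with an error which is $o_P(1)$ in total variation. The resulting linear map of $h_n$ has norm at most two, which proves the posterior statement. At a fixed load these replacements are valid almost surely, as in (i). The sampling statement follows in the same way from \eqref{resolvent} for the pair $(\wh W,W_n)$.
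\end{proof}

\begin{remark}
Part (i) is the assertion of \citet{RW17} without truncation. The covariance $\zeta$ differs from the expression printed there, which uses $\lambda_0^{-2}$ for the asymptotic variance of the arrival rate in place of the inverse Fisher information $\lambda_0^2$. Part (ii) has no counterpart in model (GI), where the posterior draws of $W$ are discrete.
\end{remark}

Neither condition on the service times can be weakened, whatever centering is used.

\begin{proposition}
Consider model (M) at a fixed load $\rho<1$, and let $M>0$.
\begin{enumerate}[(i)]
\item Let the prior be adapted and $\int_0^\infty\ol G_0^{1/2}=\infty$. Then, for any data-dependent measures $\nu_n$, $\Pi_n(\sqrt n\|W-\nu_n\|_1\le M)\to0$ almost surely.
\item Instead of the standing assumptions on $S$ and its prior, suppose that $\E S<\infty=\E S^2$, that $\beta$ is bounded and that $H<1$ everywhere. Then, for any data-dependent numbers $z_n$, $\Pi_n(p<1,\ \sqrt n|w(\infty)-z_n|\le M)\to0$ almost surely.
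\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take two independent posterior draws $W$ and $W'$. With posterior probability tending to one, $p,p'\le(1+\rho)/2$. We have $|p-p'|\le\|W-W'\|_1$ and
\[
f-f'=(\varepsilon_0-f)*(\varepsilon_0-f')*\Big(\frac W{1-p}-\frac{W'}{1-p'}\Big),
\]
so that $\|f-f'\|_1\le C\|W-W'\|_1$. For each $r$, $\sqrt n\int_0^r|f-f'|$ converges in posterior law to $\sqrt2\int_0^r|h|$.

By the Gaussian zero-one law and Fernique's theorem, a measurable Gaussian seminorm which is finite with positive probability has finite mean. Since $\E\int|h|=\lambda_0\sqrt{2/\pi}\int_0^\infty\ol G_0^{1/2}=\infty$, we get $\int|h|=\infty$ almost surely. Letting $r\to\infty$ shows that $\sqrt n\|W-W'\|_1\to\infty$ in posterior probability. The square of the probability in the statement is at most the probability that $\sqrt n\|W-W'\|_1\le2M$.

(ii) Fix a large $r$, and let $n$ be so large that $\max_iS_i>r$. The mean of $G$ equals $\int_0^r\ol G+\ell\,\ol G(r)$, where $\ell=\int_r^\infty\ol G/\ol G(r)$. By \eqref{post}, the pair $(\lambda,\ell)$ is independent, given the data, of
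\[
\sqrt n\Big(\int_0^r(\ol G-\ol G{}^e),\ (\ol G-\ol G{}^e)(r)\Big).
\]
By \eqref{local} and the bootstrap theorem used in Proposition \ref{input}, this vector is almost surely asymptotically normal, with the covariance matrix of $(S\wedge r,1\{S>r\})$. For large $r$ the matrix is nonsingular. Weak convergence to a nonsingular normal law is uniform over convex sets \citep{Rao62}. Moreover, $\Var(S\wedge r+\ell1\{S>r\})\ge\Var(S\wedge r)$ for every constant $\ell\ge0$.

Now $w(\infty)=1-p$ for stable queues. Given $\ell$ and $\lambda\ge\lambda_0/2$, the event in question confines the mean of $G$ to an interval of length at most $4M/(\lambda_0\sqrt n)$. The upper limit of its posterior probability is therefore at most $4M\lambda_0^{-1}(2\pi\Var(S\wedge r))^{-1/2}$. This tends to zero as $r\to\infty$.
\end{proof}

\begin{remark}\label{pareto}
For unbounded precision $c$, finite variance alone is not enough. In model (M) at a fixed load, take $\ol H(t)=e^{-t}$ and $c(t)=e^t$, so that $\beta=\kappa=1$ and $a(t)=1+t$. Let $\ol G_0(t)=t^{-\theta}$ for $t\ge1$. The prior is adapted exactly when $\theta>3$.

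Let $2<\theta<3$ and $t_n=n^{1/(\theta+1)}$. Then $Y(t_n)/t_n\to1$ in probability, so \eqref{EV} gives $\E_nV(2t_n)\le1/2$ with probability tending to one. On this event, \eqref{EP} and \eqref{tail} give
\[
\int_0^\infty(\oh G-\ol G{}^e)\le\frac{2+\max_iS_i}n-\frac{t_n}2\,\ol G{}^e(3t_n).
\]
The first term is $o_P(n^{-1/2})$. The second has exact order $n^{-(\theta-1)/(\theta+1)}$, which dominates $n^{-1/2}$. Hence $\sqrt n(\wh p-\rho)\to-\infty$ in probability, and \eqref{clt} fails at $t=0$. In this example, adaptedness thus locates the correct threshold for the tail exponent.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Armero and Bayarri(1994)]{AB94}
Armero, C. and Bayarri, M.~J. (1994). Prior assessments for prediction in queues. \emph{The Statistician} 43, 139--153.

\bibitem[Asanjarani et~al.(2021)]{ANT21}
Asanjarani, A., Nazarathy, Y. and Taylor, P. (2021). A survey of parameter and state estimation in queues. \emph{Queueing Systems} 97, 39--80.

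\bibitem[Asmussen(2003)]{Asmussen03}
Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.

\bibitem[Borell(1974)]{Borell74}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

\bibitem[Conti(1999)]{Conti99}
Conti, P.~L. (1999). Large sample Bayesian analysis for Geo/G/1 discrete-time queueing models. \emph{Ann. Statist.} 27, 1785--1807.

\bibitem[del Barrio et~al.(1999)]{BGM99}
del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27, 1009--1071.

\bibitem[Gripenberg et~al.(1990)]{GLS90}
Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.

\bibitem[Gr\"ubel and Pitts(1992)]{GP92}
Gr\"ubel, R. and Pitts, S.~M. (1992). A functional approach to the stationary waiting time and idle period distributions of the GI/G/1 queue. \emph{Ann. Probab.} 20, 1754--1778.

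\bibitem[Hjort(1990)]{Hjort90}
Hjort, N.~L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.

\bibitem[Jacobovic and Kobzantsev(2026)]{JK26}
Jacobovic, R. and Kobzantsev, B. (2026). Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

\bibitem[Kim and Lee(2004)]{KL04}
Kim, Y. and Lee, J. (2004). A Bernstein--von Mises theorem in the nonparametric right-censoring model. \emph{Ann. Statist.} 32, 1492--1512.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Pitts(1994)]{Pitts94}
Pitts, S.~M. (1994). Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue. \emph{Ann. Statist.} 22, 1428--1446.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW93}
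Pr{\ae}stgaard, J. and Wellner, J.~A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21, 2053--2086.

\bibitem[Ranga Rao(1962)]{Rao62}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.

\bibitem[Rubin(1981)]{Rubin81}
Rubin, D.~B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.

\bibitem[Sgibnev(2002)]{Sgibnev02}
Sgibnev, M.~S. (2002). Stone's decomposition of the renewal measure via Banach-algebraic techniques. \emph{Proc. Amer. Math. Soc.} 130, 2425--2430.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[von Rohrscheidt and Wichelhaus(2017)]{RW17}
von Rohrscheidt, M. and Wichelhaus, C. (2017). Bayesian nonparametric inference for M/G/1 queueing systems. arXiv:1703.07072.

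\bibitem[Walker and Muliere(1997)]{WM97}
Walker, S. and Muliere, P. (1997). Beta-Stacy processes and a generalization of the P\'olya-urn scheme. \emph{Ann. Statist.} 25, 1762--1780.

\end{thebibliography}
\end{document}
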